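# A SHORT PROOF OF THE SUB-EXPONENTIAL ERROR BOUNDS FOR LONG ONE-BIT TANDEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Bayesian binary hypothesis testing by $n$ sensors in tandem, with one-bit messages and conditionally i.i.d. observations whose two possible laws are equivalent. Tay, Tsitsiklis, and Win proved that the optimal error probability decays sub-exponentially, and bounded its rate under moment conditions. We derive these results from a single inequality, proved by a short induction that needs neither the structure of optimal strategies nor large deviations theory. The bounds also improve. The optimal error probability is $e^{-o(\sqrt n)}$ if both Kullback-Leibler divergences are finite. It is $\Omega(n^{-1/\delta})$ if, under the null hypothesis, the likelihood ratio has finite moments of orders $-\delta$ and $1+\delta$, where $\delta>0$. Examples show that neither exponent can be lowered.

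***Index Terms*—** Decentralized detection, tandem network, finite memory, error probability, lower bounds.

## 1. INTRODUCTION

Consider $n$ sensors placed in a line, which must decide between hypotheses $H_0$ and $H_1$ with priors $\pi_0,\pi_1>0$. Under $H_j$, the observations $X_1,\ldots,X_n$ are i.i.d. with law $\mathbb P_j$ on a space $\mathcal X$. Starting from $Y_0=0$, sensor $i$ computes the bit $Y_i=\gamma_i(Y_{i-1},X_i)$ and passes it on. A strategy is any choice of measurable maps $\gamma_1,\ldots,\gamma_n$, and may depend on $n$. The quantity of interest is

$$P_e^*(n)=\inf\big\{\pi_0\mathbb P_0(Y_n=1)+\pi_1\mathbb P_1(Y_n=0)\big\},$$

with the infimum over all strategies. Throughout, $\mathbb P_0$ and $\mathbb P_1$ are equivalent (mutually absolutely continuous), so that the log-likelihood ratio $L=\log\frac{d\mathbb P_1}{d\mathbb P_0}$ is almost surely finite.

The model goes back to Cover [1]. The error probability can be driven to zero exactly when $L$ is unbounded [1, 2]. Tay, Tsitsiklis, and Win [3] settled the conjecture that the decay is never exponential. Their Propositions 1 and 2 state that

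$$\lim_{n\to\infty}\frac{\log P_e^*(n)}{g(n)}=0$$

in each of the following cases:

- **(A)** $g(n)=n$, with no further assumption;
- **(B)** $g(n)=(\log n)^d$ with $d>1$, if $\mathbb E_0[e^{sL}]<\infty$ for all $s\in[-\delta,1+\delta]$ and some $\delta>0$;
- **(C)** $g(n)=n^d$ with $d>1/2$, if the Kullback-Leibler (KL) divergences $\mathbb E_1[L]$ and $-\mathbb E_0[L]$ are finite;
- **(D)** $g(n)=n^d$ with $d>1/(2+r/2)$, if $\mathbb E_j[|L|^r]<\infty$ for $j=0,1$ and some integer $r\ge2$.

The proof of (A) in [3] relies on the existence of an optimal strategy made of likelihood ratio tests with ordered thresholds. The proofs of (B)–(D), the only ones we know of, pass to a second network whose sensors each observe a block of samples. They then apply Cramér's theorem and further tail estimates to the block sums.

We obtain all four statements from one bound. For $t\ge0$, define

$$G(t)=\max\{\mathbb P_1(L>t),\ \mathbb P_0(L<-t)\}.$$

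We show that, for all $n$ and $t$,

$$P_e^*(n)\ \ge\ \min\{\pi_0,\pi_1\}\,e^{-t}\,(1-G(t))^n .$$

Each of (A)–(D) then amounts to a choice of $t$.

The ingredients have precedents. Relating the errors of consecutive sensors by conditioning on the incoming bit is the starting point of the proof of (A) in [3]. One-step error recursions also give convergence rates for myopic Bayesian agents in [4]. Comparing transition probabilities under the two hypotheses through a bound on the likelihood ratio is the method of Hellman and Cover [5], and it is applied to tandems with bounded $L$ in [6]. Our contribution is to make that comparison at one fixed truncation level $t$. This gives a recursion that holds for arbitrary strategies and can be solved at sight.

Section 2 proves the bound and deduces (A). Section 3 deduces stronger forms of (B)–(D), which completes the proof. Section 4 shows that the rates obtained are tight, and Section 5 concludes.

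## 2. SUB-EXPONENTIAL DECAY

Write $\pi=\min\{\pi_0,\pi_1\}$.

**Lemma 1.** *For all $n\ge1$ and $t\ge0$, we have $P_e^*(n)\ge\pi e^{-t}(1-G(t))^n$.*

*Proof.* Put $\epsilon=e^{-t}$ and $q=1-G(t)$. For any measurable $A\subseteq\mathcal X$ and any $u,v\ge0$,

$$u\,\mathbb P_0(A)+v\,\mathbb P_1(A^c)\ \ge\ q\min\{\epsilon u,\,v\},\tag{1}$$

$$u\,\mathbb P_0(A)+v\,\mathbb P_1(A^c)\ \ge\ q\min\{u,\,\epsilon v\}.\tag{2}$$

Indeed, on $B=\{L\le t\}$ we have $d\mathbb P_0\ge\epsilon\,d\mathbb P_1$. The left side of (1) is therefore at least $\epsilon u\,\mathbb P_1(A\cap B)+v\,\mathbb P_1(A^c\cap B)$, and $\mathbb P_1(B)\ge q$. Exchanging the hypotheses gives (2).

Let $s_i$ be the infimum of $\mathbb P_0(Y_i=1)+\mathbb P_1(Y_i=0)$ over all strategies, so that $s_0=1$. We claim that

$$s_i\ \ge\ q\min\{s_{i-1},\,\epsilon\},\qquad i\ge1.\tag{3}$$

Fix a strategy, and let $\alpha=\mathbb P_0(Y_{i-1}=1)$ and $\beta=\mathbb P_1(Y_{i-1}=0)$. We may assume that $\alpha+\beta\le1$. Otherwise, let sensor $i-1$ flip its bit and let sensor $i$ flip it back, which leaves $Y_i$ unchanged.

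Let $A_y=\{x:\gamma_i(y,x)=1\}$. We condition on $Y_{i-1}$, which is independent of $X_i$ under each hypothesis, and then apply (1) to $A_0$ and (2) to $A_1$:

$$\begin{aligned}
\mathbb P_0(Y_i=1)+\mathbb P_1(Y_i=0)
&=\big[(1-\alpha)\mathbb P_0(A_0)+\beta\,\mathbb P_1(A_0^c)\big]+\big[\alpha\,\mathbb P_0(A_1)+(1-\beta)\mathbb P_1(A_1^c)\big]\\
&\ge q\,\big[\min\{\epsilon(1-\alpha),\beta\}+\min\{\alpha,\epsilon(1-\beta)\}\big].
\end{aligned}$$

The last bracket equals one of the four numbers

$$\alpha+\beta,\qquad \alpha+\epsilon(1-\alpha),\qquad \beta+\epsilon(1-\beta),\qquad \epsilon(2-\alpha-\beta).$$

The first is at least $s_{i-1}$, and the other three are at least $\epsilon$. This proves (3). Induction now gives $s_n\ge\epsilon q^n$, and $P_e^*(n)\ge\pi s_n$. □

Since $L$ is almost surely finite, $G(t)\to0$ as $t\to\infty$. Once $G(t)\le1/2$, we have $-\log(1-G(t))\le2G(t)$, and Lemma 1 yields

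$$0\ \le\ -\log P_e^*(n)\ \le\ \log(1/\pi)+t+2nG(t).\tag{4}$$

**Proposition 1.** *For any equivalent laws $\mathbb P_0$ and $\mathbb P_1$,*

$$\lim_{n\to\infty}\frac1n\log P_e^*(n)=0.$$

*Proof.* Divide (4) by $n$. Let $n\to\infty$, and then let $t\to\infty$. □

This is statement (A). The case of bounded $L$ is also immediate: if $|L|\le t$ almost surely, then $G(t)=0$ and $P_e^*(n)\ge\pi e^{-t}$ for all $n$.

## 3. RATE OF DECAY

For the main result, we let $t$ grow with $n$ in (4).

**Proposition 2.**

*(i) Suppose that $\mathbb E_0[e^{-\delta L}]$ and $\mathbb E_0[e^{(1+\delta)L}]$ are finite for some $\delta>0$. Then there is a constant $c>0$ such that, for all large $n$,*

$$P_e^*(n)\ge c\,n^{-1/\delta}.$$

*(ii) Suppose that $\mathbb E_j[|L|^r]<\infty$ for $j=0,1$ and some real $r>0$. Then*

$$\lim_{n\to\infty}\frac{\log P_e^*(n)}{n^{1/(r+1)}}=0.$$

*Proof.* (i) Since $\mathbb E_1[e^{\delta L}]=\mathbb E_0[e^{(1+\delta)L}]$, Markov's inequality gives $G(t)\le Ce^{-\delta t}$ for a constant $C$. Take $t=(\log n)/\delta$. Then $nG(t)\le C$, and (4) gives the claim with $c=\pi e^{-2C}$.

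(ii) We have $t^rG(t)\le\max_j\mathbb E_j\big[|L|^r\mathbf 1_{\{|L|>t\}}\big]\to0$ as $t\to\infty$. Fix $\eta>0$ and take $t=\eta\,n^{1/(r+1)}$. Then $nG(t)=o(n^{1/(r+1)})$, so the right side of (4) is $(\eta+o(1))\,n^{1/(r+1)}$. Let $\eta\to0$. □

Part (i) gives $-\log P_e^*(n)=O(\log n)$, which implies (B). Finiteness of the KL divergences is the case $r=1$ of part (ii), which implies (C) and includes the endpoint $d=1/2$. Part (ii) also implies (D), because $1/(r+1)\le1/(2+r/2)$ for $r\ge2$, with strict inequality for $r>2$.

## 4. TIGHTNESS

Nothing in this section is needed for the results above. To see how little Lemma 1 loses, we use the one-sided strategy of [2], which also provides the tightness example in [3].

**Proposition 3.** *If $t>0$ and $nG(t)\ge t$, then $P_e^*(n)\le(1+t)e^{-t}$.*

*Proof.* Put $p=G(t)$. By symmetry between the hypotheses, we may assume that $p=\mathbb P_1(L>t)$. Let $m=\lceil t/p\rceil$, so that $m\le n$ and $t\le mp\le t+1$.

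Each sensor $i\le m$ sends 1 exactly when it receives 1 or $L(X_i)>t$. The remaining sensors forward the bit they receive. Then

$$\mathbb P_1(Y_n=0)=(1-p)^m\le e^{-t},$$

$$\mathbb P_0(Y_n=1)\le m\,\mathbb P_0(L>t)\le mp\,e^{-t}\le(1+t)e^{-t}.\qquad\square$$

Together, the two bounds determine the order of $\log P_e^*(n)$ whenever $L$ is unbounded.

**Corollary 1.** *Suppose that $G(t)>0$ for all $t\ge0$.*

*(i) Let $t_n=\sup\{t\ge0:nG(t)\ge t\}$. Then $-\log P_e^*(n)=\Theta(t_n)$.*

*(ii) If $\log G(t)\sim-bt^a$ as $t\to\infty$, for some $a,b>0$, then $-\log P_e^*(n)\sim(b^{-1}\log n)^{1/a}$.*

*Proof.* (i) The function $G$ is positive and nonincreasing. Hence $t_n\to\infty$, and $nG(t)\ge t$ for $t<t_n$, while $nG(t)<t$ for $t>t_n$. Apply Proposition 3 with $t=t_n-1$, and (4) with $t=t_n+1$.

(ii) Take $t=\theta(b^{-1}\log n)^{1/a}$ with $\theta>0$ fixed, so that $G(t)=n^{-\theta^a+o(1)}$. If $\theta>1$, then $nG(t)\to0$, and (4) gives $-\log P_e^*(n)\le t+O(1)$. If $\theta<1$, then $nG(t)\ge t$ for large $n$, and Proposition 3 gives $-\log P_e^*(n)\ge t-\log(1+t)$. Let $\theta\to1$ from each side. □

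We give three examples, in which $Z$ denotes a standard normal variable.

*Gaussian variances.* Let $\mathbb P_j=N(0,\sigma_j^2)$ with $0<\sigma_0<\sigma_1$, and put $\kappa=\sigma_1^2/\sigma_0^2-1$. Then $L$ is bounded below, and under $H_1$ it is distributed as $\log(\sigma_0/\sigma_1)+\kappa Z^2/2$. Thus $\log G(t)\sim-t/\kappa$, and

$$P_e^*(n)=n^{-\kappa+o(1)}.$$

The hypothesis of Proposition 2(i) holds for every $\delta<1/\kappa$, so the exponent $1/\delta$ cannot be lowered. This also recovers the result of [3] that (B) does not extend to $d<1$.

*Heavy tails.* Fix $a>0$. Let $\mathbb P_1$ have density $ax^{-a-1}$ on $[1,\infty)$, and let $d\mathbb P_0$ be proportional to $e^{-x}d\mathbb P_1$. Then $L(x)=x+\text{const}$ and $G(t)\sim t^{-a}$, so

$$-\log P_e^*(n)=\Theta(n^{1/(a+1)}).$$

The hypothesis of Proposition 2(ii) holds for every $r<a$, so the exponent $1/(r+1)$ cannot be lowered. In particular, $1/2$ is the best exponent that finite KL divergences guarantee.

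*Gaussian means.* Let $\mathbb P_0=N(-\mu,1)$ and $\mathbb P_1=N(\mu,1)$ with $\mu>0$. Then $G(t)=\Pr(2\mu^2+2\mu Z>t)$, so $\log G(t)\sim-t^2/(8\mu^2)$ and

$$-\log P_e^*(n)\sim\mu\sqrt{8\log n}.$$

This agrees with the numerical evidence in [3]. We claim no priority for this particular rate. We recall a formula of this form from the literature on two-state memories with finitely many samples (see [7]), although we have not rechecked it there.

## 5. CONCLUSION

For one-bit tandems with conditionally i.i.d. observations and equivalent laws, the lower bounds of [3] all follow from the recursion (3). Once the sum of the two error probabilities is below $e^{-t}$, each further sensor can remove at most a fraction $G(t)$ of it. Choosing $t$ gives sub-exponential decay in general, and the best possible exponents under the moment conditions of Proposition 2.

The proof uses the binary alphabet in an essential way, since the laws of the incoming message are described by the two numbers $\alpha$ and $\beta$. We make no claim here about the conjecture in [3] concerning larger message alphabets.
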